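# The Maximal Number of Frequency Groups on Manifolds with a Lower Ricci Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency ratio threshold (FRT) filters give nearly equal responses to Laplace–Beltrami eigenvalues whose ratio is at most $1+\gamma$. This divides the spectrum into $M$ groups. The number $M$ counts the responses that a filter can choose freely, and it multiplies the stability bound of Wang, Ruiz and Ribeiro for manifold neural networks. Round spheres have $M$ of order $1/\gamma$. We show that the maximal order is $\gamma^{-1}\log(1/\gamma)$ among closed manifolds of arbitrary dimension with $\mathrm{Ric}\ge-\tau\lambda_1$, where $\lambda_1$ is the first positive eigenvalue, $\tau>0$ is fixed and $\gamma\to0$. The upper bound does not depend on the dimension. The lower bound is attained by hypersurfaces of revolution that depend on $\gamma$, and for $\tau>8$ by surfaces in $\mathbb R^3$. Their profiles carry a hierarchy of weak ripples, built by a Rudin–Shapiro recursion, each of which reflects one band of frequencies and transmits the others. For $\tau=0$ a logarithmic gap between the bounds remains.

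**Index Terms:** Manifold neural networks, frequency ratio threshold filters, spectral gaps, Ricci curvature

## 1. Introduction

Manifold neural networks (MNNs) serve as limit models for graph neural networks on large geometric graphs. Their layers compose spectral filters of the Laplace–Beltrami operator with pointwise nonlinearities. To extend the stability theory of graph filters [1] to an infinite spectrum, Wang, Ruiz and Ribeiro [2, 3] cut the spectrum wherever two consecutive eigenvalues have ratio above $1+\gamma$. They then require each filter to be almost constant on each of the resulting $M$ groups. Their bound for relative perturbations contains the coefficient $2\pi M/\gamma$.

Both sides of the trade-off between stability and discriminability are thus expressed through $M$, and it matters how large $M$ can be. The index given in [2, Proposition 1] for the last cut is $O(1/\gamma)$ when its constant is held fixed, which would imply $M=O(1/\gamma)$. That index cannot be taken literally, since on the two-sphere the last cut has index of order $\gamma^{-2}$. Its consequence $M=O(1/\gamma)$ does hold on every round sphere, however, and one may expect it to hold whenever the curvature is not too negative.

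In this paper we disprove this expectation and find the correct order. We consider closed manifolds satisfying the scale-invariant condition $\mathrm{Ric}\ge-\tau\lambda_1$. For every $d\ge2$ and small $\gamma$, we construct a hypersurface of $\mathbb R^{d+1}$ with
$$\tau=\frac{8}{d-1}+O(\gamma^{1/10})\qquad\text{and}\qquad M\ge c\,\gamma^{-1}\log(1/\gamma)$$
(Theorem 1). For bounded $\tau$ we prove a matching upper bound in all dimensions (Proposition 1). This determines the worst-case order of $M$ for each fixed $\tau>0$ when the dimension is free, and for each $\tau>8/(d-1)$ in dimension $d$ (Corollary 1).

Without a curvature assumption, any finite part of the spectrum can be prescribed in dimension at least three [4], so $M$ is unbounded. On a fixed manifold, Hörmander's remainder estimate [5] gives $M=O(\gamma^{-1}\log(1/\gamma))$ once $\gamma$ is below a threshold that depends on the manifold. Uniform eigenvalue inequalities include the dimension-free bounds on $\lambda_i/\lambda_1$ under nonnegative curvature [6, 7], gap estimates on homogeneous manifolds [8], and recent sharp low-index ratios on convex domains [9]. These limit the size of gaps and do not show how many can occur together. The closest construction is due to Lott [10], who perturbed a hyperbolic cusp periodically to open infinitely many gaps; see also [11]. We borrow the perturbed cusp from that work. The new difficulty is that the gaps must widen in proportion to the eigenvalue, and fill a fixed fraction of each of $\log(1/\gamma)$ octaves, while the perturbation stays small. To achieve this we combine nested periods, familiar from limit-periodic potentials [12], with the Rudin–Shapiro recursion [13] applied to nonlinear Fourier transforms [14].

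Section 2 fixes the definitions. Section 3 states the bounds and their consequences for FRT filters, and Section 4 constructs the example. Section 5 concludes, and the Appendix proves the upper bound.

## 2. Preliminary definitions

We recall the spectral notions from [2] and name the quantity to be estimated. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1. Manifolds and their spectra

Let $\mathcal M$ be a smooth, closed, connected Riemannian manifold. Its Laplace–Beltrami operator $\mathcal L=-\operatorname{div}\nabla$ has eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$. We measure negative curvature in units of $\lambda_1$, through the condition
$$\mathrm{Ric}\ge-\tau\lambda_1,\qquad\tau\ge0.\tag{1}$$
Rescaling the metric changes neither (1) nor the ratios of eigenvalues.

### 2.2. Separated spectra and FRT filters

**Definition 1** (Groups). Let $0<\gamma\le1/2$. An index $i\ge1$ is a *$\gamma$-gap* if $\lambda_{i+1}>(1+\gamma)\lambda_i$. Cutting the positive spectrum at all $\gamma$-gaps produces
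$$M(\gamma)=1+\#\{\gamma\text{-gaps}\}$$
groups. We write $M^*(\gamma,\tau)$ for the supremum of $M(\gamma)$ over all manifolds, of any dimension, that satisfy (1).

This is the finest $\gamma$-separated partition of [2]. Imposing the separation inequality of [2] in both orders replaces $\gamma$ by $\gamma/(1-\gamma)$, which affects only constants below.

**Definition 2** (FRT filter [2]). A filter $h(\mathcal L)$ is *$\gamma$-FRT with tolerance $\Delta$* if $h$ varies by at most $\Delta$ over the eigenvalues of each group. It is *$B$-integral Lipschitz* if $|h(a)-h(b)|\le 2B|a-b|/(a+b)$ for all $a,b>0$.

Consider an MNN with $L$ layers, $F$ features and such filters, with $|h|<1$ and $\Delta=\pi\epsilon/(\gamma-\epsilon+\gamma\epsilon)$. For a relative perturbation of size $\epsilon$, the bound of [2, Theorem 1] on the change of its output is
$$LF^{L-1}\left(\frac{2\pi M}{\gamma-\epsilon+\gamma\epsilon}+\frac{2B}{2-\epsilon}\right)\epsilon\|f\|.\tag{2}$$
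Our proofs do not use (2).

Spheres provide the baseline. The distinct eigenvalues of $S^d$ are $l(l+d-1)$. The relative gap after degree $l\ge1$ is $(2l+d)/(l(l+d-1))$, which lies in $[1/l,3/l]$. Hence
$$1/\gamma\le M(\gamma)\le1+3/\gamma\qquad\text{on every round sphere.}\tag{3}$$

## 3. Number of Frequency Groups

A multiplicative octave contains $O(1/\gamma)$ gaps. We therefore have to find how many octaves can contain gaps, and whether all of them can be filled to this order at once.

### 3.1. Location of the last gap

**Proposition 1.** *If $\mathcal M$ satisfies (1) and $0<\gamma\le1/2$, then every $\gamma$-gap $i$ has $\lambda_i\le C(1+\tau)\gamma^{-4}\lambda_1$. Consequently,*
$$M(\gamma)\le\frac C\gamma\log\frac{1+\tau}{\gamma}.\tag{4}$$

*Proof.* The first claim is proved in the Appendix. The lower endpoints of successive $\gamma$-gaps are at least $\lambda_1$ and grow by factors larger than $1+\gamma$. Therefore
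$$M(\gamma)\le2+\frac{\log(C(1+\tau)\gamma^{-4})}{\log(1+\gamma)},$$
which gives (4). ∎

We do not claim that the exponent $4$ is optimal. Any fixed exponent leads to (4).

### 3.2. Manifolds with the maximal number of groups

On a sphere, almost all groups lie in the last few octaves before the gaps close. The next theorem shows that logarithmically many octaves can each contribute order $1/\gamma$ groups.

**Theorem 1** (Lower bound). *There are absolute constants $c,C,\gamma_0>0$ with the following property. For every $d\ge2$ and $0<\gamma\le\gamma_0$, there is a smooth hypersurface of revolution $\mathcal M\subset\mathbb R^{d+1}$, diffeomorphic to $S^d$, such that*
$$\mathrm{Ric}\ge-\Big(\frac8{d-1}+C\gamma^{1/10}\Big)\lambda_1\qquad\text{and}\qquad M(\gamma)\ge\frac c\gamma\log\frac1\gamma .$$

The proof occupies Section 4.

**Corollary 1** (Maximal number of groups). *For all sufficiently small $\gamma$ and all $\tau$ with $\gamma^{1/11}\le\tau\le1/\gamma$,*
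$$\frac c\gamma\log\frac1\gamma\le M^*(\gamma,\tau)\le\frac C\gamma\log\frac1\gamma .$$
*For fixed $d\ge2$ and $\tau>8/(d-1)$, the same bounds hold for the supremum over $d$-dimensional manifolds, once $\gamma$ is small in terms of $d$ and $\tau$.*

*Proof.* Combine (4) with Theorem 1, taking $d$ large for the first claim. ∎

Every group can be used by a filter. Assign arbitrary values in $[-1/2,1/2]$ to the groups, interpolate linearly in $\log\lambda$ across the gaps, and let $h$ be constant below $\lambda_1$. Then $h$ is $\gamma$-FRT with tolerance zero, and
$$|h(a)-h(b)|\le\min\{1,(2/\gamma)|\log(a/b)|\}.$$
Treating ratios below and above $2$ separately shows that $h$ is $(3/\gamma)$-integral Lipschitz. Conversely, a filter of tolerance zero takes at most $M$ values on the positive spectrum. Corollary 1 thus gives the largest number of independently tunable responses.

It also limits what better spectral estimates can do for (2). Over the classes in Corollary 1, the worst-case value of the coefficient $2\pi M/\gamma$ has order exactly $\gamma^{-2}\log(1/\gamma)$. In particular, no version of [2, Proposition 1] that is uniform over these classes can yield $M=O(1/\gamma)$. This is a statement about the coefficient in (2). We do not claim that the error of a network attains it.

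## 4. Construction of the example

The example is a long, thin cusp whose low spectrum is governed by a one-dimensional Schrödinger operator. Reflectors placed at distance $P$ from each other open gaps at wave numbers spaced by $\pi/P$. To obtain relative spacing of order $\gamma$ near wave number $R$, we need $P$ of order $1/(\gamma R)$. Higher frequencies must therefore meet more reflectors, and these must not disturb the lower frequencies.

### 4.1. Weak reflectors for a single band

Let $p$ be smooth and real, and put $q=p'+p^2$. If $y$ is a real solution of $-y''+qy=k^2y$ with $k>0$, then $\zeta=y+\mathrm i(y'-py)/k$ solves
$$\zeta'=-\mathrm ik\zeta+p\bar\zeta.\tag{5}$$
The function $\xi=e^{\mathrm ikx}\zeta$ solves $\xi'=pe^{2\mathrm ikx}\bar\xi$, an equation that makes sense for all real $k$. If $p$ has compact support, crossing the support from left to right acts by a real-linear map of determinant one,
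$$S\xi=a(k)\xi+b(k)\bar\xi,\qquad|a|^2-|b|^2=1.$$
The following rules come directly from the equation.

* Translating $p$ by $x_0$ multiplies $b$ by $e^{2\mathrm ikx_0}$. Replacing $p$ by $-p$ changes the sign of $b$. Neither operation changes $a$.
* Crossing $(a,b)$ and then $(\tilde a,\tilde b)$ gives $(\tilde aa+\tilde b\bar b,\ \tilde ab+\tilde b\bar a)$.
* Write $\hat p(k)=\int pe^{2\mathrm ikx}dx$ and $A_p(x)=\int p(x+z)p(z)\,dz$. For $\|p\|_1\le1$, Picard iteration gives
$$b=\hat p(k)+O(\|p\|_1^3),\qquad a=1+\int_0^\infty A_p(x)e^{2\mathrm ikx}dx+O(\|p\|_1^4).\tag{6}$$

**Lemma 1** (Reflector). *There is an absolute $\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, let $\delta=\eta2^{-n/2}$ for an integer $n\ge0$, and put $\ell=\delta^{-3}$. For each $R\ge1$ there is a real $p\in C_c^\infty(0,\ell)$ such that:*

(a) $|p|\le C\delta R$ *and* $|p'|\le C\delta R^2$;

(b) $|b|\le2\eta$ *and* $|a'|,|b'|\le4\ell$ *for all real $k$*;

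(c) $|b|\ge\eta/\sqrt2$ *on at least half of $[R,2R]$, in measure*;

(d) $|b|\le C\delta^2$ *for $0<k\le2R/3$ and for $k\ge3R$*;

(e) $|a-1|\le C(\eta^2R/k+\delta^2)$ *for $k\ge3R$.*

*Proof.* Fix a real even Schwartz function $\varphi$ with $0\le\hat\varphi\le1$, such that $\hat\varphi=1$ on $[1,2]$ and $\hat\varphi=0$ on $[0,2/3]\cup[3,\infty)$. Fix a cutoff $\chi_0\in C_c^\infty(-1,1)$ equal to one on $[-1/2,1/2]$, and put $u(x)=\varphi(x)\chi_0(\delta x)$. Then $\|u-\varphi\|_1\le C\delta^2$, and $u,u'$ are bounded in $L^1$ and $L^\infty$ independently of $\delta$.

Start from
$$p_0(x)=\tilde p_0(x)=\delta R\,u(Rx-1/\delta),$$
which is supported in $(0,2/\delta)$. Integration by parts bounds the integral in (6) by
$$\frac{\|p_0\|_2^2+\|p_0\|_1\|p_0'\|_1}{2k}\le \frac{C\delta^2R}{k}.$$
Hence
$$|b_0(k)|=\delta\hat\varphi(k/R)+O(\delta^3),\qquad|a_0(k)-1|\le C(\delta^2R/k+\delta^4),\tag{7}$$
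the first for all real $k$ and the second for $k>0$.

With $x_\nu=2^{\nu+1}/\delta$, define the Rudin–Shapiro recursion
$$p_{\nu+1}=p_\nu+\tilde p_\nu(\cdot-x_\nu),\qquad\tilde p_{\nu+1}=p_\nu-\tilde p_\nu(\cdot-x_\nu).$$
The summands have disjoint supports. Thus $p_n$ and $\tilde p_n$ satisfy (a) and are supported in $(0,2\eta^2\delta^{-3})\subset(0,\ell)$.

Put $s_\nu=|b_\nu|^2+|\tilde b_\nu|^2$. The composition rule and the parallelogram identity give
$$s_{\nu+1}=2|\tilde a_\nu|^2|b_\nu|^2+2|\tilde b_\nu|^2|a_\nu|^2=2s_\nu+4|b_\nu|^2|\tilde b_\nu|^2 .$$
It follows that $s_{\nu+1}\ge2s_\nu$ and $1+s_{\nu+1}\le(1+s_\nu)^2$. Therefore
$$2^ns_0\le s_n\le\exp(2^ns_0)-1.\tag{8}$$

Recall that $2^n\delta^2=\eta^2$. By (7), $s_0\le3\delta^2$ for all real $k$, so $s_n\le4\eta^2$. On $[R,2R]$ we have $s_0\ge\delta^2$, so $s_n\ge\eta^2$. At least one of $p_n,\tilde p_n$ therefore satisfies (c), and we take it as $p$. In the range of (d) we have $s_0\le C\delta^6$, so $s_n\le C\delta^4$, which proves (d).

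The Picard series shows that $a$ and $b$ extend to entire functions of exponential type at most $2\ell$. They are bounded by $2$ on the real line. Bernstein's inequality, $\sup_{\mathbb R}|g'|\le\sigma\sup_{\mathbb R}|g|$ for entire $g$ of exponential type $\sigma$, completes (b).

Finally, let $e_\nu=\max(|a_\nu-1|,|\tilde a_\nu-1|)$. The composition rule gives $1+e_{\nu+1}\le(1+e_\nu)^2(1+s_\nu/2)$. Since $2^{n-\nu}s_\nu\le s_n$,
$$\log(1+e_n)\le2^ne_0+ns_n/4 .$$
For $k\ge3R$ the right side is at most $C(\eta^2R/k+\delta^2)$, by (7), the bound $s_n\le C\delta^4$, and $n\delta^2\le\eta^2$. This proves (e). ∎

### 4.2. A periodic potential with gaps in many octaves

For a periodic potential $q$, let $D(E)$ be the trace of the transfer matrix of $-y''+qy=Ey$ over a specified period.

**Lemma 2** (Periodic potential). *For all sufficiently small $\gamma$, there are a smooth periodic $q$ with $|q|\le C\gamma^{1/10}$, an integer $N\ge c\gamma^{-1}\log(1/\gamma)$, and disjoint closed intervals*
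$$I_1<I_1'<I_2<I_2'<\dots<I_N<I_N'\quad\text{in }[1,\infty)$$
*with the following properties. For each $\nu$, we have $D(k^2)>2$ for all $k$ in one of $I_\nu,I_\nu'$ and $D(k^2)<-2$ for all $k$ in the other. Moreover, $|I_\nu|\ge8\gamma\max I_\nu$.*

*Proof.* Let $\eta$ be a small absolute constant, fixed below. The constants $C$ in this proof do not depend on $\eta$, and $\gamma$ is small in terms of $\eta$. Choose $n$ so that $\delta=\eta2^{-n/2}$ lies in $(\gamma^{1/5}/\sqrt2,\gamma^{1/5}]$. Put
$$J=\lfloor\log_3\delta^{-1/4}\rfloor,\qquad P=\frac{\eta^2}{16\gamma},\qquad P_j=3^{-j}P\quad(1\le j\le J).$$
Then $J\ge c\log(1/\gamma)$. Since $\ell=\delta^{-3}$,
$$J\,3^J\ell/P\to0\qquad\text{as }\gamma\to0.\tag{9}$$

*Placement.* The reflector of level $j$ is the one given by Lemma 1 with $R=3^j$. Denote its coefficients by $a_j,b_j$. Place a copy of it at each offset $mP_j+(j-1)\ell$, $m\in\mathbb Z$. Every $P_j$ is a multiple of $P_J$, and $J\ell\le P_J$ by (9), so all copies are disjoint. Their sum $p$ has period $P_1$, and
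$$|q|=|p'+p^2|\le C\delta\,9^J\le C\delta^{1/2}\le C\gamma^{1/10}.$$

Write $a_j=|a_j|e^{\mathrm i\theta_j}$ with $\theta_j$ continuous in $k$. Since $|a_j|\ge1$, Lemma 1(b) gives $|\theta_j'|\le4\ell$.

*Transfer across a cell.* Fix $j$ and $k\in W_j=[3^j,2\cdot3^j]$. Consider a cell $[mP_j,(m+1)P_j]$, with the origin moved to its left end. From left to right it contains:

1. At most one reflector of each level $j'<j$. By (d) and (e), their product differs from the identity by at most $C\sum_{j'<j}(\eta^23^{j'-j}+\delta^2)\le C\eta^2$.
2. One reflector of level $j$. It acts as $\xi\mapsto e^{\mathrm i\theta_j}(|a_j|\xi+\beta\bar\xi)$, where $\beta=\beta(k)$ does not depend on $m$, $|\beta|=|b_j|\le2\eta$, and $|a_j|=1+O(\eta^2)$.
3. Exactly $3^{j'-j}$ reflectors of each level $j'>j$. By (d), each is within $C\delta^2$ of the rotation $e^{\mathrm i\theta_{j'}}$. Their product is within $C3^J\delta^2\le C\eta^2$ of the product of these rotations.

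The transfer map of (5) across the cell is therefore
$$T_m\zeta=e^{-\mathrm i\Theta(k)}\big(\zeta+\beta\bar\zeta+\mathcal E_m\zeta\big),\qquad\Theta(k)=kP_j-\sum_{j'\ge j}3^{j'-j}\theta_{j'}(k),\tag{10}$$
where $\mathcal E_m$ is real-linear and $\|\mathcal E_m\|\le C\eta^2$. Also $|\Theta'-P_j|\le6\ell\,3^{J-j}$, so (9) gives
$$P_j/2\le\Theta'\le2P_j.\tag{11}$$

*An invariant cone.* Suppose that
$$|b_j(k)|\ge\eta/2\qquad\text{and}\qquad|\Theta(k)-r\pi|\le\eta^2\quad\text{for some }r\in\mathbb Z.\tag{12}$$
Choose orthonormal coordinates $(z_1,z_2)$ in which $\zeta\mapsto\beta\bar\zeta$ is $\operatorname{diag}(|\beta|,-|\beta|)$. These coordinates do not depend on $m$. By (10),
$$\big\|(-1)^rT_m-\operatorname{diag}(1+|\beta|,1-|\beta|)\big\|\le C_*\eta^2$$
with $C_*$ absolute. We now fix $\eta=\min(\eta_0,1/(8C_*))$.

If $|z_2|\le z_1$, the image $(z_1',z_2')$ under $(-1)^rT_m$ satisfies $z_1'\ge(1+\eta/4)z_1$ and $|z_2'|\le z_1$. Any product of these maps thus sends the cone $|z_2|\le z_1$ into itself. By the intermediate value theorem it has an eigenvector in the cone, and the eigenvalue exceeds one. Its determinant is one, so its trace exceeds two.

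A period consists of $3^{j-1}$ cells, which is an odd number. The change of variables from $(y,y')$ to $\zeta$ is periodic and preserves the trace. Hence (12) implies
$$(-1)^rD(k^2)>2 .$$

*Counting.* Divide $W_j$ into blocks of length $8\pi/P_j$ and discard the remainder. Since $|W_j|=P/P_j$, Lemma 1(c) shows that at least $P/(16\pi)-1$ blocks contain a point where $|b_j|\ge\eta/\sqrt2$. By Lemma 1(b) and (9), $|b_j|\ge\eta/2$ throughout each such block.

By (11), $\Theta$ increases by at least $4\pi$ on a block. The interior of the block therefore contains two intervals $I<I'$ on which (12) holds, for two consecutive values of $r$. Again by (11), we can take
$$|I|\ge\eta^2/P_j=16\gamma\,3^j\ge8\gamma\max I .$$
The windows $W_j$ are disjoint, so we obtain $N\ge J(P/(16\pi)-1)$ pairs. ∎

### 4.3. From the potential to a hypersurface

*Proof of Theorem 1.* Take $q$ from Lemma 2. Put $\bar x=4P_1$ and $q_0=\|q\|_\infty$, so that $0<q_0\le C\gamma^{1/10}$.

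*Step 1: a weighted interval.* Solve
$$\mu'=\tfrac14+q-\mu^2,\qquad\mu(\bar x)=-\tfrac12$$
backwards on $[0,\bar x]$. The interval $[-(1/4+q_0)^{1/2},-(1/4-q_0)^{1/2}]$ is invariant in this direction. Hence $\mu<0$, $|\mu^2-1/4|\le q_0$ and $|\mu'|\le2q_0$.

Let $\psi(x)=\exp\int_0^x\mu$. Denote by $0=\bar\lambda_0<\bar\lambda_1<\cdots$ the Neumann eigenvalues of $u\mapsto-\psi^{-2}(\psi^2u')'$ on $[0,\bar x]$. If $u(0)=0$, integration by parts gives
$$2(\tfrac14-q_0)^{1/2}\int u^2\psi^2\le-\int u^2(\psi^2)'\le2\int uu'\psi^2 .$$
By the Cauchy–Schwarz inequality and the min–max principle,
$$\bar\lambda_1\ge\tfrac14-q_0.\tag{13}$$

*Step 2: its gaps.* We have $\psi''=(1/4+q)\psi$. The substitution $y=\psi u$ thus shows that the numbers $\bar\lambda_i-1/4$ are the eigenvalues of $-d^2/dx^2+q$ with the Robin conditions $y'=\mu y$ at both ends. The Dirichlet form domain has codimension two in the Robin form domain. The numbers of Robin and Dirichlet eigenvalues in any interval therefore differ by at most two.

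Let $T$ be the transfer matrix of $(y,y')$ over one period. The Cayley–Hamilton theorem gives $(T^4)_{12}=D(D^2-2)T_{12}$. So the Dirichlet eigenvalues on $[0,\bar x]$ are the solutions of $D\in\{0,\pm\sqrt2\}$, together with the Dirichlet eigenvalues on one period. By classical Floquet theory [15], an interval on which $|D|>2$ contains at most one of the latter.

In terms of the wave number $k$, it follows that $I_\nu$ contains at most three Robin eigenvalues. Between $I_\nu$ and $I_\nu'$ there are at least three Dirichlet eigenvalues, and hence at least one Robin eigenvalue.

Thus $I_\nu$ contains an open interval $(k,k+w)$ free of Robin eigenvalues, with $w\ge2\gamma k$. For this interval,
$$\frac{(k+w)^2+1/4}{k^2+1/4}\ge1+\frac wk\ge1+2\gamma .$$
These $N$ intervals are separated from one another by eigenvalues. Consequently at least $N-1$ indices $i\ge1$ satisfy
$$\bar\lambda_{i+1}\ge(1+2\gamma)\bar\lambda_i.\tag{14}$$

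*Step 3: the hypersurface.* Fix a smooth concave function $g_0$ on $\mathbb R$ with $g_0(0)=0$ and $g_0=1$ on $[1,\infty)$. For small $\varepsilon>0$, set
$$g(x)=g_0\big(\min(x,\bar x-x)/\varepsilon\big),\qquad G=\psi^{2/(d-1)},\qquad\rho=\varepsilon G\sqrt g .$$
The function $g$ is smooth and concave, with simple zeros at $0$ and $\bar x$. Hence
$$\mathcal M_\varepsilon=\{(x,z)\in[0,\bar x]\times\mathbb R^d:\ |z|^2=\rho(x)^2\}$$
is a smooth embedded sphere.

The sectional curvature of a plane tangent to a cross-section is positive. That of a plane containing the meridian is $-\rho''/(\rho(1+\rho'^2)^2)$. It follows that $\mathrm{Ric}\ge-(d-1)\sup(\rho''/\rho)_+$.

Put $v=(\sqrt g)'/\sqrt g$. Concavity of $g$ gives $(\sqrt g)''/\sqrt g\le-v^2$, so
$$\frac{\rho''}\rho\le\frac{G''}G+2\frac{G'}Gv-v^2\le\frac{G''}G+\Big(\frac{G'}G\Big)^2=\frac{2\mu'}{d-1}+\frac{8\mu^2}{(d-1)^2}.$$
Uniformly in $\varepsilon$, therefore,
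$$\mathrm{Ric}\ge-\Big(\frac2{d-1}+12q_0\Big).\tag{15}$$

*Step 4: passage to the limit.* We use the theorem of Cheeger and Colding [16, Section 7]. It states that if closed $d$-manifolds with a common lower Ricci bound and bounded diameter converge in the measured Gromov–Hausdorff sense, with normalized volumes, then each eigenvalue converges to the corresponding eigenvalue of the limit.

Let $\varepsilon\to0$ with $d$ and $\gamma$ fixed. The cross-sections and the two end caps have diameter $O(\varepsilon)$. The caps carry a vanishing fraction of the volume, and $\rho'\to0$ uniformly on $[\varepsilon,\bar x-\varepsilon]$. So $\mathcal M_\varepsilon$ converges to $[0,\bar x]$ with measure proportional to $G^{d-1}dx=\psi^2dx$. The Laplacian of this limit is the Neumann operator of Step 1. Hence $\lambda_i(\mathcal M_\varepsilon)\to\bar\lambda_i$ for every $i$.

For small $\varepsilon$, the finitely many indices in (14) are $\gamma$-gaps of $\mathcal M_\varepsilon$, so $M(\gamma)\ge N$. By (13) we also have $\lambda_1(\mathcal M_\varepsilon)\ge1/4-2q_0$. Together with (15), this gives the curvature bound of the theorem. ∎

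## 5. Conclusions

We determined the maximal number of frequency groups available to a $\gamma$-FRT filter on closed manifolds with $\mathrm{Ric}\ge-\tau\lambda_1$. For fixed $\tau>0$ and unrestricted dimension, it has order $\gamma^{-1}\log(1/\gamma)$, which exceeds the count on round spheres by a logarithmic factor. The same order holds in dimension $d$ when $\tau>8/(d-1)$. The examples depend on $\gamma$ and use some negative curvature. For $\tau=0$, the bounds (3) and (4) leave the order between $\gamma^{-1}$ and $\gamma^{-1}\log(1/\gamma)$. We also leave open whether a single smooth closed manifold can attain the larger order as $\gamma\to0$.

## Appendix: Proof of Proposition 1

Let $\kappa^2=(1+\tau)\lambda_1$. We show that
$$\min_i\big|\sqrt{\lambda_i}-t\big|\le C\sqrt{\kappa t}\qquad\text{for all }t\ge C\kappa.\tag{16}$$
This implies the proposition. Indeed, at a $\gamma$-gap $i$ take $t=(1+\gamma/6)\sqrt{\lambda_i}$. Since $\sqrt{1+\gamma}\ge1+\gamma/3$, the left side of (16) is at least $\gamma t/7$. Hence $t\le C\kappa\gamma^{-2}$.

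To prove (16), rescale the metric so that $\kappa=10^{-3}$. Then $\mathrm{Ric}\ge-1$, and we may assume that $t$ exceeds a large absolute constant. In this appendix $\Delta=-\mathcal L$, and $|\cdot|$ applied to a set is its volume. Step 1 uses Ledoux's heat flow estimate [17]. Step 2 is a maximum principle argument in the manner of Li and Yau [18]. Step 4 uses the $L^1$–$L^\infty$ form of Weyl's criterion due to Charalambous and Lu [19].

**Step 1: a function that is far from being 2-Lipschitz.** Let $h_{\mathcal M}$ be the Cheeger constant, that is, the infimum of $\operatorname{area}(\partial S)/|S|$ over smooth domains with $|S|\le|\mathcal M|/2$. Cheeger's inequality [20] gives $h_{\mathcal M}\le2\sqrt{\lambda_1}\le1/500$. Choose such a domain with
$$A:=\operatorname{area}(\partial S)\le2h_{\mathcal M}|S|\le|S|/250 .$$

Under $\mathrm{Ric}\ge-1$, the heat semigroup $H_s=e^{s\Delta}$ satisfies [21, Section 4.7]
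$$\|\nabla H_sf\|_\infty\le(1-e^{-2s})^{-1/2}\|f\|_\infty\le\big(1+(2s)^{-1/2}\big)\|f\|_\infty .$$
We have $\int_S(H_sf-f)=\int_0^s\int_S\Delta H_rf\,dr$. The divergence theorem and duality therefore give
$$\|H_s1_S-1_S\|_1\le(s+\sqrt{2s})A\le\tfrac52sA\qquad(s\ge1).$$
Define
$$V=(I-\Delta)^{-1}H_11_S=\int_0^\infty e^{-s}H_{1+s}1_S\,ds,\qquad U=1000V .$$
These functions are smooth, with $0\le V\le1$, $|\nabla V|\le2$ and $|\Delta V|\le1$. Moreover,
$$\|V-1_S\|_1\le5A,\qquad\int|\nabla V|^2=\int V(H_11_S-V)\le8A.\tag{17}$$

We claim that every smooth $f$ with $|\nabla f|\le2$ satisfies
$$\big|\{|U-f|\ge100\}\big|\ge A.\tag{18}$$
Suppose not, and put $g=f/1000$. By (17), $|V-1_S|<1/5$ outside a set of volume $25A$. Thus $|g-1_S|<3/10$ outside a set of volume $26A\le|S|/2$. For $r\in(1/3,2/3)$, both $\{g>r\}$ and $\{g<r\}$ then have volume at least $|S|/2$. Every regular level in this range has area at least $h_{\mathcal M}|S|/2\ge A/4$. The coarea formula gives
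$$\frac A{12}\le\int_{\{1/3<g<2/3\}}|\nabla g|\le\frac{26A}{500},$$
which is false. This proves (18).

**Step 2: a phase function.** Put
$$\alpha=\log\big(t^2(t^2-\Delta)^{-1}e^{-tU}\big),\qquad\sigma=\alpha+tU,\qquad X=\Delta\alpha .$$
The maximum principle gives $-1000t\le\alpha\le0$, and the resolvent equation reads
$$X+|\nabla\alpha|^2=t^2(1-e^{-\sigma}).\tag{19}$$
Let $\mathcal D=\Delta+2\nabla\alpha\cdot\nabla$. Apply $\Delta$ to (19) and use Bochner's inequality $\Delta|\nabla\alpha|^2\ge2\nabla\alpha\cdot\nabla X-2|\nabla\alpha|^2$. This gives
$$\mathcal DX\le2|\nabla\alpha|^2+t^2e^{-\sigma}(X+t\Delta U).$$
Since $\mathcal D\alpha=t^2(1-e^{-\sigma})+|\nabla\alpha|^2$, we obtain
$$\mathcal D(X-2\alpha)\le t^2e^{-\sigma}(X+t\Delta U+2)-2t^2 .$$
At a minimum of $X-2\alpha$ the left side is nonnegative, so $X\ge-1000t-2$ there. The bounds on $\alpha$ then give $X\ge-C_1t$ everywhere, with $C_1$ absolute. Returning to (19), for large $t$ we have
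$$-C_1t\le X\le t^2,\qquad|\nabla\alpha|\le2t,\qquad\sigma\ge-1.\tag{20}$$
Applying (18) to $f=-\alpha/t$ yields
$$|\{\sigma\ge100t\}|\ge A.\tag{21}$$

**Step 3: a matching volume bound.** Fix a smooth nondecreasing $\chi$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. Let $\omega=(2C_1+2)/t\le1$. Then $c\le e^{\omega\alpha}\le1$. On $\{\sigma\ge t\}$, (19) and (20) give
$$\operatorname{div}(e^{\omega\alpha}\nabla\alpha)=e^{\omega\alpha}\big(\omega t^2(1-e^{-\sigma})+(1-\omega)X\big)\ge te^{\omega\alpha}.$$
Multiply by $\chi(\sigma/t)$ and integrate by parts. Since
$$-\nabla\sigma\cdot\nabla\alpha=-|\nabla\alpha|^2-t\nabla U\cdot\nabla\alpha\le t^2|\nabla U|^2/4,$$
we get $t\int e^{\omega\alpha}\chi(\sigma/t)\le Ct\int|\nabla U|^2$. By (17),
$$|\{\sigma\ge2t\}|\le CA.\tag{22}$$

**Step 4: an approximate eigenfunction.** Let $\phi=\chi(\sigma/t-1)$ and $u=e^{\mathrm i\alpha}\phi$. Then $|u|\le1$, and $\|u\|_2^2\ge A$ by (21). The support of $\phi$ has volume at most $CA$ by (22). By (20), $|\nabla\phi|\le C$ and $|\Delta\phi|\le Ct$. Equation (19) gives
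$$(\Delta+t^2)u=e^{\mathrm i\alpha}\Big[\phi\big((1+\mathrm i)X+t^2e^{-\sigma}\big)+2\mathrm i\nabla\alpha\cdot\nabla\phi+\Delta\phi\Big].$$
All terms except the one containing $X$ are bounded by $Ct$. For that term, use $|X|\le X+2C_1t$ to obtain
$$\int\phi|X|\le-\int\nabla\phi\cdot\nabla\alpha+CtA\le CtA .$$
Hence $\|(\mathcal L-t^2)u\|_1\le CtA$.

The operator $t^2(\mathcal L+t^2)^{-1}$ is a contraction on $L^\infty$. Therefore
$$v=(\mathcal L+t^2)^{-1}(\mathcal L-t^2)u=u-2t^2(\mathcal L+t^2)^{-1}u$$
satisfies $|v|\le3$. Let $u_i$ be the coefficients of $u$ in an orthonormal eigenbasis. Then
$$A\min_i(\sqrt{\lambda_i}-t)^2\le\sum_i|u_i|^2\frac{(\lambda_i-t^2)^2}{\lambda_i+t^2}=\langle(\mathcal L-t^2)u,v\rangle\le CtA .$$
Undoing the rescaling proves (16). ∎

## References

[1] F. Gama, J. Bruna, and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, vol. 68, 2020.

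[2] Z. Wang, L. Ruiz, and A. Ribeiro, "Stability of neural networks on manifolds to relative perturbations," arXiv:2110.04702, 2021.

[3] Z. Wang, L. Ruiz, and A. Ribeiro, "Stability to deformations of manifold filters and manifold neural networks," arXiv:2106.03725, 2021.

[4] Y. Colin de Verdière, "Construction de laplaciens dont une partie finie du spectre est donnée," *Ann. Sci. École Norm. Sup.*, vol. 20, 1987.

[5] L. Hörmander, "The spectral function of an elliptic operator," *Acta Math.*, vol. 121, 1968.

[6] K. Funano and T. Shioya, "Concentration, Ricci curvature, and eigenvalues of Laplacian," *Geom. Funct. Anal.*, vol. 23, 2013.

[7] S. Liu, "An optimal dimension-free upper bound for eigenvalue ratios," arXiv:1405.2213, 2014.

[8] Q.-M. Cheng and H. Yang, "Estimates on eigenvalues of Laplacian," *Math. Ann.*, vol. 331, 2005.

[9] Q. Tang and H. Zhang, "Sharp ratios for low-index Neumann eigenvalues on convex domains," arXiv:2607.05388, 2026.

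[10] J. Lott, "On the spectrum of a finite-volume negatively-curved manifold," *Amer. J. Math.*, vol. 123, 2001.

[11] R. Schoen and H. Tran, "Complete manifolds with bounded curvature and spectral gaps," *J. Differential Equations*, vol. 261, 2016.

[12] J. Moser, "An example of a Schrödinger equation with almost periodic potential and nowhere dense spectrum," *Comment. Math. Helv.*, vol. 56, 1981.

[13] W. Rudin, "Some theorems on Fourier coefficients," *Proc. Amer. Math. Soc.*, vol. 10, 1959.

[14] T. Tao and C. Thiele, "Nonlinear Fourier analysis," arXiv:1201.5129, 2012.

[15] M. S. P. Eastham, *The Spectral Theory of Periodic Differential Equations*, Scottish Academic Press, 1973.

[16] J. Cheeger and T. H. Colding, "On the structure of spaces with Ricci curvature bounded below. III," *J. Differential Geom.*, vol. 54, 2000.

[17] M. Ledoux, "Spectral gap, logarithmic Sobolev constant, and geometric bounds," *Surveys in Differential Geometry*, vol. IX, 2004.

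[18] P. Li and S.-T. Yau, "On the parabolic kernel of the Schrödinger operator," *Acta Math.*, vol. 156, 1986.

[19] N. Charalambous and Z. Lu, "On the spectrum of the Laplacian," *Math. Ann.*, vol. 359, 2014.

[20] J. Cheeger, "A lower bound for the smallest eigenvalue of the Laplacian," in *Problems in Analysis*, Princeton University Press, 1970.

[21] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.
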